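# Vector-Valued Extension of Continuous NCP-Functions to Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Tunçel and Xiu extended one NCP-function, the implicit Lagrangian, to a continuously differentiable complementarity function (C-function) with strongly semismooth Jacobian on every symmetric cone. We show that their function is one value of a linear operator defined on all functions $\phi$ of two real variables. For continuous $\phi$, the extension is a C-function if and only if $\phi$ is an NCP-function. For every $k\ge0$, the extension has a continuous, locally Hölder, or strongly semismooth $k$th derivative if and only if $\phi$ does. Linear bounds in terms of the natural residual pass from a continuous sign-changing NCP-function to its extension with unchanged constants, and quadratic bounds pass likewise to the associated real-valued function. As an application, we obtain C-functions and merit functions of every finite order of smoothness that grow with the best exponent possible at that order.

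**Keywords:** Symmetric cone complementarity problem, Jordan algebra, Implicit Lagrangian, C-function, Strong semismoothness, Error bound.

**AMS Subject Classification:** 17C20, 26B05, 90C33

## 1 Introduction

Throughout, $\mathcal J$ denotes a Euclidean Jordan algebra of rank $r$ with inner product $\langle\cdot,\cdot\rangle$, Jordan product $\circ$, identity $e$ and cone of squares $K$. For a continuous mapping $F:\mathcal J\to\mathcal J$, the symmetric cone complementarity problem (SCCP) consists in solving

$$x\in K,\quad y\in K,\quad \langle x,y\rangle=0,\quad y=F(x). \tag{1.1}$$

A pair $(x,y)$ satisfying the first three conditions is called *complementary*. A *C-function* is a mapping $\mathcal J\times\mathcal J\to\mathcal J$ whose zeros are exactly the complementary pairs. A *merit function* is a nonnegative real-valued function with the same zeros. An *NCP-function* is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $\Gamma:=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$.

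The *implicit Lagrangian* of Mangasarian and Solodov (1993) is the NCP-function

$$\phi_M(a,b)=ab+\frac1{2\alpha}\left\{(a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\right\}.$$

For $0<\alpha\ne1$, Kong, Tunçel and Xiu (2009) introduced its vector-valued form

$$\Phi_\alpha(x,y)=x\circ y+\frac1{2\alpha}\left\{(x-\alpha y)_+^2-x^2+(y-\alpha x)_+^2-y^2\right\}. \tag{1.2}$$

Their main result (Theorems 3.2 and 3.4) is that $\Phi_\alpha$ is a continuously differentiable C-function with strongly semismooth Jacobian.

Most related work also treats one function or one family at a time. Gowda, Sznajder and Tao (2004) handled the natural residual and the Fischer–Burmeister function, and Bi, Pan and Chen (2012) proved that these two have the same growth. Kong and Xiu (2007) gave two further continuously differentiable C-functions. Kong, Tunçel and Xiu (2012) extended the Mangasarian class, which contains functions of arbitrarily high smoothness.

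The closest general result is due to Chang, Yang, Nguyen and Chen (2023), who showed how to write a C-function from a given NCP-function $\phi$. Their formula, which we quote from memory, is the double sum $\sum_{i,j}\phi(\lambda_i(x),\lambda_j(y))^2\,e_i\circ f_j$ over Jordan frames of $x$ and $y$. Squaring loses the sign and the order of growth of $\phi$. We know of no earlier construction that extends every continuous NCP-function itself and preserves its smoothness and its residual bounds.

We give such a construction by using a double sum of the same kind, without the square, over the Jordan frames of $x-\alpha y$ and $y-\alpha x$. This defines a linear operator $\mathcal E_\alpha$ with $\mathcal E_\alpha\phi_M=\Phi_\alpha$. In Section 3 we prove that $\mathcal E_\alpha$ takes every continuous NCP-function to a C-function. In Section 4 we prove that it preserves continuity, Hölder continuity and strong semismoothness of the derivatives of every order. The theorem of Kong, Tunçel and Xiu is thus the case of one function and the first derivative. In Section 5 we transfer residual bounds with sharp constants and give applications. Section 6 records what remains open.

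Several of our tools are borrowed. Double spectral sums are finite-dimensional double operator integrals; see Aleksandrov, Nazarov and Peller (2016). The weights in Lemma 3.2 are familiar from Klein's trace inequality and from Nussbaum and Szkoła (2009). Differentiation by divided differences and polynomial approximation goes back to Daletskii and Krein; see Nikitopoulos (2026). First-order smoothness and semismoothness for functions of a single argument were studied by Chen, Qi and Tseng (2003), Sun and Sun (2008), and Ding, Sun, Sun and Toh (2020). The grouping of eigenvalues into clusters is standard in that literature.

**Notation:** We put $t_+=\max\{t,0\}$ and $t_-=\min\{t,0\}$. The $k$th derivative of $G$ is $D^kG$, with $D^0G=G$ and $G'=DG$. For $0<\gamma\le1$, the class $C^{k,\gamma}$ consists of the $C^k$ mappings whose $k$th derivative is locally Hölder with exponent $\gamma$. Unless stated otherwise, $\alpha$ is fixed with $0<\alpha\neq1$.

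## 2 Preliminaries

We first collect the algebraic facts that we need from Faraut and Korányi (1994). We then put semismoothness in a form that involves only function values.

The inner product satisfies $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$, and $K$ is self-dual. Each $u\in\mathcal J$ has a spectral decomposition $u=\sum_{i=1}^r\lambda_ic_i$ in a Jordan frame. Thus $c_i\in K$, $c_i\circ c_j=\delta_{ij}c_i$ and $\sum_ic_i=e$, and in particular $\|c_i\|\le\|e\|$. The eigenvalues depend continuously on $u$, and the sum of the $c_i$ belonging to one eigenvalue is determined by $u$. For $f:\mathbb R\to\mathbb R$, the Löwner operator is $f(u):=\sum_if(\lambda_i)c_i$. In particular, $u_+$ is the projection of $u$ onto $K$.

Let $L(z)\xi=z\circ\xi$ and $P(z)=2L(z)^2-L(z^2)$. By Propositions II.3.1, II.3.3 and III.2.2 of Faraut and Korányi (1994), together with continuity,

$$P(z)K\subseteq K\ \text{ for all }z,\qquad D(z^{-1})=-P(z^{-1})\ \text{ for invertible }z. \tag{2.1}$$

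The *natural residual* and its scalar form are

$$R(x,y):=x-(x-\alpha y)_+,\qquad m(a,b):=a-(a-\alpha b)_+=\min\{a,\alpha b\}.$$

**Proposition 2.1** (Gowda, Sznajder and Tao 2004, Proposition 6) *A pair $(x,y)$ is complementary if and only if $R(x,y)=0$. In that case $x$ and $y$ have a common Jordan frame.*

Let $G$ be a mapping between finite-dimensional spaces, let $\partial G$ be its Clarke generalized Jacobian, and let $0<\gamma\le1$. We call $G$ *$\gamma$-order semismooth* at $\bar z$ if it is Lipschitz near $\bar z$, directionally differentiable at $\bar z$, and

$$\sup_{V\in\partial G(\bar z+\xi)}\|G(\bar z+\xi)-G(\bar z)-V\xi\|=O(\|\xi\|^{1+\gamma})\quad(\xi\to0). \tag{2.2}$$

The case $\gamma=1$ is *strong semismoothness*.

**Lemma 2.2** *Let $G$ be Lipschitz near $\bar z$. Then $G$ is $\gamma$-order semismooth at $\bar z$ if and only if there are $C,\delta>0$ such that, for $\|\xi\|<\delta$ and $0<\tau\le1$,*

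$$\|G(\bar z+\tau\xi)-(1-\tau)G(\bar z)-\tau G(\bar z+\xi)\|\le C\tau(1-\tau)\|\xi\|^{1+\gamma}. \tag{2.3}$$

**Proof.** Put $\Delta(\tau)=[G(\bar z+\tau\xi)-G(\bar z)]/\tau$. Then (2.3) reads $\|\Delta(\tau)-\Delta(1)\|\le C(1-\tau)\|\xi\|^{1+\gamma}$.

Assume (2.2). We use the mean value theorem and the upper semicontinuity of $\partial G$ (Clarke 1983, Propositions 2.6.5 and 2.6.2). They show that for almost every $\tau$, the derivative of $\tau\mapsto G(\bar z+\tau\xi)$ is $V\xi$ for some $V\in\partial G(\bar z+\tau\xi)$. For small $\xi$, therefore,

$$\|\Delta'(\tau)\|=\tau^{-2}\|V(\tau\xi)-G(\bar z+\tau\xi)+G(\bar z)\|\le C'\tau^{\gamma-1}\|\xi\|^{1+\gamma}.$$

Integrating over $[\tau,1]$ and using $1-\tau^\gamma\le1-\tau$ gives (2.3).

Conversely, assume (2.3). Applying it to $\sigma\xi$ gives $\|\Delta(\sigma')-\Delta(\sigma)\|\le C\sigma^\gamma\|\xi\|^{1+\gamma}$ for $0<\sigma'\le\sigma\le1$. Hence the directional derivative at $\bar z$ exists. If $G$ is differentiable at $\bar z+\xi$, divide (2.3) by $1-\tau$ and let $\tau\uparrow1$ to obtain

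$$\|G(\bar z+\xi)-G(\bar z)-G'(\bar z+\xi)\xi\|\le C\|\xi\|^{1+\gamma}.$$

Taking limits and convex combinations gives (2.2). $\square$

We say that $G$ is *of class $S^{k,\gamma}$ at $\bar z$* if it is $C^k$ near $\bar z$ and $D^kG$ is $\gamma$-order semismooth at $\bar z$. When no point is named, the property is required everywhere. Note that $S^{k,\gamma}\subseteq C^{k,1}$.

**Lemma 2.3** *Sums and bilinear products of mappings of class $S^{k,\gamma}$ at $\bar z$ are of class $S^{k,\gamma}$ at $\bar z$. So is $z\mapsto G(A(z))$, if $A$ is $C^\infty$ and $G$ is of class $S^{k,\gamma}$ at $A(\bar z)$.*

**Proof.** By the Leibniz and chain rules, the $k$th derivative in question is a polynomial in derivatives of order at most $k$ of the given mappings, those of $G$ being evaluated at $A(z)$. The derivatives of order less than $k$ are $C^{1,1}$ near the relevant point, hence strongly semismooth. A composition of mappings that are $\gamma$-order semismooth at corresponding points is $\gamma$-order semismooth (Fischer 1997, Theorem 19), and the lemma follows. $\square$

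## 3 Vector-Valued Extension of NCP-Functions

This section defines the extension and proves the C-function property.

Let $u=\sum_i\lambda_ic_i$ and $v=\sum_j\mu_jd_j$ be spectral decompositions. For $h:\mathbb R^2\to\mathbb R$, put

$$\widehat h(u,v):=\sum_{i,j=1}^rh(\lambda_i,\mu_j)\,c_i\circ d_j. \tag{3.1}$$

Grouping equal eigenvalues shows that this does not depend on the choice of frames. The correspondence $h\mapsto\widehat h$ is linear, and it takes $f(s)g(t)$ to $f(u)\circ g(v)$.

Given $\phi:\mathbb R^2\to\mathbb R$, we express it in the coordinates $s=a-\alpha b$, $t=b-\alpha a$, and define

$$\mathcal E_\alpha\phi(x,y):=\widehat h(x-\alpha y,\ y-\alpha x),\qquad h(s,t):=\phi\left(\frac{s+\alpha t}{1-\alpha^2},\frac{t+\alpha s}{1-\alpha^2}\right). \tag{3.2}$$

Evaluating (3.2) uses the same two spectral decompositions as evaluating (1.2).

**Proposition 3.1** *We have $\mathcal E_\alpha\phi_M=\Phi_\alpha$ and $\mathcal E_\alpha m=R$. If $x=\sum_ia_ic_i$ and $y=\sum_ib_ic_i$ in a common Jordan frame, then $\mathcal E_\alpha\phi(x,y)=\sum_i\phi(a_i,b_i)c_i$. In particular,*

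$$\mathcal E_\alpha\phi(ae,be)=\phi(a,b)e. \tag{3.3}$$

**Proof.** Let $u=x-\alpha y$ and $v=y-\alpha x$. Formula (3.1) takes $s,t,s^2,st,t^2$ to $u,v,u^2,u\circ v,v^2$. Since $\circ$ is bilinear and commutative, $\mathcal E_\alpha$ takes $a,b,a^2,ab,b^2$ to $x,y,x^2,x\circ y,y^2$. It also takes $f(a-\alpha b)$ to $f(u)$ and $g(b-\alpha a)$ to $g(v)$. This proves the first assertion. For the second, choose $d_i=c_i$ in (3.1). $\square$

The next lemma reduces questions about $\widehat h$ to scalar sums with nonnegative weights.

**Lemma 3.2** *Put $w_{ij}:=\langle c_i,d_j\rangle$ and $h_{ij}:=h(\lambda_i,\mu_j)$. Then $w_{ij}\ge0$ and $\sum_{i,j}w_{ij}=\|e\|^2$. Moreover,*

(1) *$\langle\widehat h(u,v),f(u)+g(v)\rangle=\sum_{i,j}h_{ij}\,[f(\lambda_i)+g(\mu_j)]\,w_{ij}$ for all $f,g:\mathbb R\to\mathbb R$;*

(2) *$\|\widehat h(u,v)\|^2\le\sum_{i,j}h_{ij}^2w_{ij}$.*

**Proof.** The first assertions follow from self-duality and $\sum_ic_i=\sum_jd_j=e$.

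Part (1): We have $\langle c_i\circ d_j,f(u)\rangle=\langle d_j,c_i\circ f(u)\rangle=f(\lambda_i)w_{ij}$. In the same way, $\langle c_i\circ d_j,g(v)\rangle=g(\mu_j)w_{ij}$.

Part (2): Put $z=\widehat h(u,v)$ and $p_{ij}=\langle P(z)c_i,d_j\rangle\ge0$. By (2.1), for every real $\tau$,

$$0\le\langle P(e+\tau z)c_i,d_j\rangle=w_{ij}+2\tau\langle z,c_i\circ d_j\rangle+\tau^2p_{ij}.$$

Hence $\langle z,c_i\circ d_j\rangle^2\le w_{ij}p_{ij}$. Also $\sum_{i,j}p_{ij}=\langle P(z)e,e\rangle=\|z\|^2$. The Cauchy–Schwarz inequality now gives

$$\|z\|^2=\sum_{i,j}h_{ij}\langle z,c_i\circ d_j\rangle\le\Big(\sum_{i,j}h_{ij}^2w_{ij}\Big)^{1/2}\|z\|.\qquad\square$$

We apply the lemma with $u=x-\alpha y$ and $v=y-\alpha x$. Let $z_{ij}\in\mathbb R^2$ be the point $(a,b)$ with $a-\alpha b=\lambda_i$ and $b-\alpha a=\mu_j$. Put $\phi_{ij}=\phi(z_{ij})$ and $m_{ij}=m(z_{ij})$.

The advantage of the coordinates $(s,t)$ is that $m$ separates in them:

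$$m=f(s)+g(t),\qquad f(s)=\frac{s}{1-\alpha^2}-s_+,\qquad g(t)=\frac{\alpha t}{1-\alpha^2}.$$

Accordingly $R=f(u)+g(v)$. For $\Phi=\mathcal E_\alpha\phi$, Lemma 3.2 therefore gives, at every $(x,y)$,

$$\langle e,\Phi\rangle=\sum_{i,j}\phi_{ij}w_{ij},\qquad \langle R,\Phi\rangle=\sum_{i,j}\phi_{ij}m_{ij}w_{ij}, \tag{3.4}$$

$$\|R\|^2=\sum_{i,j}m_{ij}^2w_{ij},\qquad \|\Phi\|^2\le\sum_{i,j}\phi_{ij}^2w_{ij}. \tag{3.5}$$

The set $\mathbb R^2\setminus\Gamma$ has two connected components: the open quadrant $\{m>0\}$, and $\{m<0\}=\{a<0\}\cup\{b<0\}$. A continuous NCP-function $\phi$ has a constant sign on each. If the two signs agree, we call $\phi$ *one-signed*. Otherwise we call it *sign-changing*, and then $\phi m$ has a constant sign off $\Gamma$.

We can now prove the first half of the main result.

**Theorem 3.3** *Let $\phi:\mathbb R^2\to\mathbb R$ be continuous, let $0<\alpha\ne1$, and let $\Phi=\mathcal E_\alpha\phi$. Then the following are equivalent:*

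(a) *$\phi$ is an NCP-function.*

(b) *$\Phi$ is a C-function on $\mathcal J$.*

*If these hold and $\phi\ge0$, then $\langle e,\Phi\rangle$ is a merit function.*

**Proof.** "(a) $\Rightarrow$ (b)". By Proposition 2.1 and the equality in (3.5), the pair $(x,y)$ is complementary if and only if

$$z_{ij}\in\Gamma\quad\text{whenever }w_{ij}>0. \tag{3.6}$$

If (3.6) holds, the inequality in (3.5) gives $\Phi(x,y)=0$.

Suppose now that $\Phi(x,y)=0$, so that both sums in (3.4) vanish. Consider the first sum if $\phi$ is one-signed, and the second if $\phi$ is sign-changing. Its nonzero terms all have the same sign, so it has no nonzero term. This is (3.6).

If $\phi\ge0$, the first sum is nonnegative and vanishes exactly when (3.6) holds. So $\langle e,\Phi\rangle$ is a merit function.

"(b) $\Rightarrow$ (a)". The pair $(ae,be)$ is complementary exactly when $(a,b)\in\Gamma$. Now use (3.3). $\square$

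**Example.** Continuity cannot be omitted. Let $\mathcal J$ be the algebra of real symmetric $2\times2$ matrices. Choose $\lambda_1\ne\lambda_2$ and $\mu_1\ne\mu_2$ so that the four points $z_{ij}$ lie in the open quadrant. Choose frames with

$$c_1-c_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad d_1-d_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $\phi$ be $0$ on $\Gamma$, $-1$ at $z_{12}$ and $z_{21}$, and $1$ elsewhere. At the corresponding pair $(x,y)$ we have $\Phi=(c_1-c_2)\circ(d_1-d_2)=0$, whereas $R\ne0$ by (3.5).

**Remark.** Definition (3.2) also makes sense for $\alpha=0$, where it uses the frames of $x$ and $y$. The function of Chang et al. (2023), as quoted in Section 1, is $\mathcal E_0(\phi^2)$. For a continuous NCP-function $\phi$, the square is unnecessary there too.

Indeed, every row and column of $(w_{ij})$ has a positive sum, and $\langle x,y\rangle=\sum\lambda_i\mu_jw_{ij}$. So complementarity is again equivalent to (3.6), which implies $\mathcal E_0\phi(x,y)=0$ by Lemma 3.2(2). Conversely, let $\mathcal E_0\phi(x,y)=0$. Pairing with $x_-+y_-$ shows that no weight lies outside the closed quadrant. Pairing with $e$ then shows that none lies in its interior.

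## 4 Differentiability and Semismoothness

We now show that the extension has the same regularity as $\phi$. Jordan frames need not vary continuously, so we avoid differentiating them.

For a rectangle $Q=[s_1,s_2]\times[t_1,t_2]$, let $\Omega_Q$ be the set of pairs $(u,v)$ such that the eigenvalues of $u$ lie in $(s_1,s_2)$ and those of $v$ lie in $(t_1,t_2)$. Equivalently, $u-s_1e$, $s_2e-u$, $v-t_1e$ and $t_2e-v$ lie in $\operatorname{int}K$. So $\Omega_Q$ is open and convex.

**Lemma 4.1** *For each $k\ge0$ there is a constant $\kappa_k$, depending only on $k$ and $\mathcal J$, with the following property. If $h\in C^k(\mathbb R^2)$, then $\widehat h$ is $C^k$ and, for every rectangle $Q$,*

$$\|D^k\widehat h(W)\|\le\kappa_k\max_Q\|D^kh\|\qquad(W\in\Omega_Q). \tag{4.1}$$

**Proof.** Let $u$ range over a bounded open set. For large real $\zeta$, put $Z(u)=(\zeta e-u)^{-1}$. By (2.1), $DZ(u)\xi=P(Z(u))\xi$, which is quadratic in $Z(u)$. Each differentiation thus replaces one factor $Z$ by two. By induction there are multilinear mappings $T_p$, independent of $u$ and $\zeta$, such that

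$$D^pZ(u)[\xi]=T_p(Z(u),\dots,Z(u);\xi),\qquad \xi=(\xi_1,\dots,\xi_p),$$

with $p+1$ copies of $Z(u)$.

Substitute $Z(u)=\sum_i(\zeta-\lambda_i)^{-1}c_i$. The product $\prod_{l=0}^p(\zeta-\lambda_{i_l})^{-1}$ is the divided difference $f[\lambda_{i_0},\dots,\lambda_{i_p}]$ of $f(s)=(\zeta-s)^{-1}$. For this $f$, therefore,

$$D^pf(u)[\xi]=\sum_{i_0,\dots,i_p}f[\lambda_{i_0},\dots,\lambda_{i_p}]\;T_p(c_{i_0},\dots,c_{i_p};\xi). \tag{4.2}$$

The series $Z(u)=\sum_{n\ge0}\zeta^{-n-1}u^n$ may be differentiated termwise for large $\zeta$, since $\|D^p(u^n)\|$ grows at most geometrically in $n$. Comparing coefficients of $\zeta^{-n-1}$ proves (4.2) for every monomial $f(s)=s^n$.

For $h(s,t)=s^nt^l$ we have $\widehat h(u,v)=u^n\circ v^l$. By linearity, every polynomial $h$ then satisfies

$$D_u^pD_v^q\widehat h(u,v)[\xi;\eta]=\sum h[\lambda_{i_0},\dots,\lambda_{i_p};\mu_{j_0},\dots,\mu_{j_q}]\;T_p(c_{i_0},\dots,c_{i_p};\xi)\circ T_q(d_{j_0},\dots,d_{j_q};\eta),$$

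where divided differences are taken in both variables. On $\Omega_Q$, the Hermite–Genocchi formula bounds each of them by $\max_Q|\partial_s^p\partial_t^qh|/(p!\,q!)$. There are $r^{p+q+2}$ terms, and all idempotents have norm at most $\|e\|$. Taking $p+q=k$ proves (4.1) for polynomials.

For general $h\in C^k(\mathbb R^2)$, choose polynomials $h_n$ converging to $h$ uniformly on $Q$, together with all derivatives of order at most $k$. By (3.1), $\widehat h_n\to\widehat h$ pointwise on $\Omega_Q$. By the polynomial case, the derivatives of $\widehat h_n$ of order at most $k$ are uniformly Cauchy there. Hence $\widehat h$ is $C^k$ on $\Omega_Q$, and (4.1) passes to the limit. $\square$

In particular, the Löwner operator of a $C^\infty$ function is $C^\infty$. The next lemma treats Hölder continuity everywhere and semismoothness at the origin.

**Lemma 4.2** *Let $k\ge0$ and $0<\gamma\le1$.*

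(1) *If $h$ is of class $C^{k,\gamma}$, then so is $\widehat h$.*

(2) *If $h$ is of class $S^{k,\gamma}$, then $\widehat h$ is of class $S^{k,\gamma}$ at $(0,0)$.*

**Proof.** Part (1): Fix $Q$. For $0<\varepsilon\le1$, the standard mollification $h_\varepsilon$ satisfies

$$\max_Q\|D^k(h-h_\varepsilon)\|\le C\varepsilon^\gamma,\qquad \max_Q\|D^{k+1}h_\varepsilon\|\le C\varepsilon^{\gamma-1}.$$

Let $W,W'\in\Omega_Q$ with $0<\|W-W'\|\le1$. Lemma 4.1 and the convexity of $\Omega_Q$ give

$$\|D^k\widehat h(W)-D^k\widehat h(W')\|\le2\kappa_kC\varepsilon^\gamma+\kappa_{k+1}C\varepsilon^{\gamma-1}\|W-W'\|.$$

Now take $\varepsilon=\|W-W'\|$.

Part (2): Since $h\in C^{k,1}$, Part (1) shows that $D^k\widehat h$ is locally Lipschitz. Formula (3.1) takes polynomials to polynomial mappings, so we may subtract a polynomial and assume $D^kh(0)=0$. Letting $Q$ shrink to the origin in (4.1) then gives $D^k\widehat h(0)=0$.

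For $0<\tau\le1$, put $H_\tau(z)=\tau^{-k}h(\tau z)-\tau h(z)$. Multiplying $W=(u,v)$ by $\tau$ scales the eigenvalues and keeps the frames. Hence $\widehat H_\tau(W)=\tau^{-k}\widehat h(\tau W)-\tau\widehat h(W)$, and

$$D^kH_\tau(z)=(D^kh)(\tau z)-\tau D^kh(z),\qquad D^k\widehat H_\tau(W)=(D^k\widehat h)(\tau W)-\tau D^k\widehat h(W).$$

By Lemma 2.2, $\|D^kH_\tau(z)\|\le C\tau(1-\tau)\|z\|^{1+\gamma}$ for small $z$. Since $e\in\operatorname{int}K$, there is $M$ such that every $W\ne0$ lies in $\Omega_Q$ for $Q=[-M\|W\|,M\|W\|]^2$. Applying (4.1) to $H_\tau$ on this square gives, for small $W$,

$$\|(D^k\widehat h)(\tau W)-\tau D^k\widehat h(W)\|\le\kappa_kC(\sqrt2M)^{1+\gamma}\,\tau(1-\tau)\|W\|^{1+\gamma}.$$

This is (2.3) for $D^k\widehat h$ at the origin. $\square$

The following theorem is the second half of the main result.

**Theorem 4.3** *Let $\phi:\mathbb R^2\to\mathbb R$, let $k\ge0$ be an integer, and let $0<\gamma\le1$. Then $\mathcal E_\alpha\phi$ is of class $C^k$, $C^{k,\gamma}$ or $S^{k,\gamma}$ if and only if $\phi$ is of the same class. In particular, $\mathcal E_\alpha\phi$ has a strongly semismooth $k$th derivative if and only if $\phi$ does.*

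**Proof.** By (3.3), $\phi(a,b)=\|e\|^{-2}\langle e,\mathcal E_\alpha\phi(ae,be)\rangle$. Together with Lemma 2.3, this proves necessity.

For sufficiency, note that the changes of variables in (3.2) are linear, so we may work with $h$ and $\widehat h$. Lemmas 4.1 and 4.2(1) settle the first two classes. Let $h$ be of class $S^{k,\gamma}$ and fix $(\bar u,\bar v)$.

Let $\sigma$ and $\omega$ range over the distinct eigenvalues of $\bar u$ and $\bar v$, respectively. Choose $\chi\in C^\infty(\mathbb R)$ equal to $1$ near $0$ and equal to $0$ near all nonzero differences $\sigma-\sigma'$ and $\omega-\omega'$. Define

$$\pi_\sigma(u)=\chi(u-\sigma e),\qquad A_\sigma(u)=(u-\sigma e)\circ\pi_\sigma(u),$$

$$\theta_\omega(v)=\chi(v-\omega e),\qquad B_\omega(v)=(v-\omega e)\circ\theta_\omega(v).$$

These mappings are $C^\infty$ by Lemma 4.1, and $A_\sigma(\bar u)=B_\omega(\bar v)=0$.

For $u$ near $\bar u$, each eigenvalue $\lambda_i$ is close to exactly one $\sigma$, and we then write $i\sim\sigma$. Thus

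$$\pi_\sigma(u)=\sum_{i\sim\sigma}c_i,\qquad A_\sigma(u)=\sum_{i\sim\sigma}(\lambda_i-\sigma)c_i.$$

The analogous formulas hold for $\theta_\omega(v)$ and $B_\omega(v)$ when $v$ is near $\bar v$.

Fix $(\sigma,\omega)$ and put

$$f(s)=h(\sigma+s,\omega)-h(\sigma,\omega),\qquad g(t)=h(\sigma,\omega+t)-h(\sigma,\omega),$$

$$H(s,t)=h(\sigma+s,\omega+t)-f(s)-g(t)-h(\sigma,\omega).$$

Then $f(0)=g(0)=0$, and $H$ vanishes on both coordinate axes. Indices outside the two clusters therefore contribute nothing to $f(A_\sigma)$, $g(B_\omega)$ or $\widehat H(A_\sigma,B_\omega)$. It follows that

$$\sum_{i\sim\sigma,\ j\sim\omega}h(\lambda_i,\mu_j)\,c_i\circ d_j=\widehat H(A_\sigma,B_\omega)+f(A_\sigma)\circ\theta_\omega+\pi_\sigma\circ g(B_\omega)+h(\sigma,\omega)\,\pi_\sigma\circ\theta_\omega. \tag{4.3}$$

Regarded as functions on $\mathbb R^2$, all of $f$, $g$ and $H$ are of class $S^{k,\gamma}$. By Lemma 4.2(2), their extensions are of that class at the origin. By Lemma 2.3, the right-hand side of (4.3) is of class $S^{k,\gamma}$ at $(\bar u,\bar v)$. Summing (4.3) over $(\sigma,\omega)$ gives $\widehat h$, and the proof is complete. $\square$

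The gradient of $\phi_M$ is continuous and piecewise linear, so $\phi_M$ is of class $S^{1,1}$. By Proposition 3.1, Theorems 3.3 and 4.3 thus contain Theorems 3.2 and 3.4 of Kong, Tunçel and Xiu (2009). The proof of Theorem 4.3 also applies unchanged to $\alpha=0$.

## 5 Residual Estimates and Error Bound

We now use (3.4) and (3.5) to make Theorem 3.3 quantitative. For the trace inner product, the number $\|e\|$ below equals $\sqrt r$.

**Theorem 5.1** *Let $\phi$ be a continuous NCP-function, let $\Phi=\mathcal E_\alpha\phi$, and let $\beta_1,\beta_2>0$. The following implications hold, with hypotheses on $\mathbb R^2$ and conclusions on $\mathcal J\times\mathcal J$.*

(1) *If $\beta_1m^2\le\phi\le\beta_2m^2$, then $\beta_1\|R\|^2\le\langle e,\Phi\rangle\le\beta_2\|R\|^2$.*

(2) *If $|\phi|\le\beta_2|m|$, then $\|\Phi\|\le\beta_2\|R\|$.*

(3) *If $\phi$ is sign-changing, $p\ge1$ and $|\phi|\ge\beta_1|m|^p$, then $\|\Phi\|\ge\beta_1\|e\|^{1-p}\|R\|^p$.*

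(4) *If $p\ge2$ and $\phi\ge\beta_1|m|^p$, then $\|e\|\,\|\Phi\|\ge\langle e,\Phi\rangle\ge\beta_1\|e\|^{2-p}\|R\|^p$.*

*In each case the best constants $\beta_1,\beta_2$ in the conclusion equal the best constants in the hypothesis.*

**Proof.** Parts (1) and (2) follow by comparing the sums in (3.4) and (3.5) term by term.

Since $\sum w_{ij}=\|e\|^2$, Jensen's inequality and (3.5) give

$$\sum_{i,j}|m_{ij}|^qw_{ij}\ge\|e\|^{2-q}\|R\|^q\qquad(q\ge2). \tag{5.1}$$

Part (4) follows from (3.4) and (5.1) with $q=p$.

In Part (3), the nonzero products $\phi_{ij}m_{ij}$ have one sign. Taking $q=p+1$, we obtain

$$\|R\|\,\|\Phi\|\ge|\langle R,\Phi\rangle|=\sum_{i,j}|\phi_{ij}||m_{ij}|w_{ij}\ge\beta_1\|e\|^{1-p}\|R\|^{p+1}.$$

Finally, by (3.3), each conclusion evaluated at $(ae,be)$ gives back the scalar inequality with the same constant. $\square$

For a sign-changing $\phi$, Parts (2) and (3) show that $\beta_1|m|\le|\phi|\le\beta_2|m|$ implies $\beta_1\|R\|\le\|\Phi\|\le\beta_2\|R\|$, whatever the rank. Note also that, at a given $(x,y)$, the proof uses the scalar inequalities only at the points $z_{ij}$.

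Our first application gives higher-order counterparts of the implicit Lagrangian. For an integer $k\ge1$, define

$$\phi_k(a,b):=\begin{cases}\left(\dfrac{ab}{a+b}\right)^{k+1}&\text{if }a,b>0,\\[2mm] |a_-|^{k+1}+|b_-|^{k+1}&\text{otherwise.}\end{cases}$$

**Corollary 5.2** *The mapping $\Phi=\mathcal E_\alpha\phi_k$ is a C-function, and $\langle e,\Phi\rangle$ is a merit function. Both are $C^k$ with strongly semismooth $k$th derivative, and*

$$\|e\|\,\|\Phi\|\ge\langle e,\Phi\rangle\ge(2\max\{1,\alpha\})^{-k-1}\|e\|^{1-k}\|R\|^{k+1}.$$

*The exponent is optimal: no C-function or merit function of class $C^{k,1}$ is bounded below in norm, near the origin, by a positive multiple of $\|R\|^q$ with $0<q<k+1$.*

**Proof.** Near a point of the positive $a$-axis,

$$\phi_k(a,b)=|b_-|^{k+1}+b_+^{k+1}\left(\frac a{a+b}\right)^{k+1},$$

and the symmetric formula holds near the positive $b$-axis. Near any other nonzero point, a single line of the definition applies. Since $t_+^{k+1}$ is of class $S^{k,1}$, Lemma 2.3 shows that $\phi_k$ is of that class off the origin.

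The function $\phi_k$ is positively homogeneous of degree $k+1$. Hence it is $C^k$ on $\mathbb R^2$, and $D^k\phi_k$ is Lipschitz and positively homogeneous of degree one. The left-hand side of (2.3) for $D^k\phi_k$ then vanishes at $\bar z=0$. So $\phi_k$ is of class $S^{k,1}$ everywhere.

Clearly $\phi_k$ is an NCP-function. Moreover, $\phi_k\ge|\tfrac12\min\{a,b\}|^{k+1}$ and $|m|\le\max\{1,\alpha\}\,|\min\{a,b\}|$. Theorems 3.3, 4.3 and 5.1(4) now give all assertions except optimality.

Let $\Psi$ be of class $C^{k,1}$ and vanish on complementary pairs. Then $\Psi(te,0)=0$ for $t\ge0$, so Taylor's formula gives $\Psi(te,0)=O(|t|^{k+1})$ as $t\to0$. Since $R(te,0)=te$ for $t<0$, the last assertion follows. $\square$

Next, write $\mathcal J$ as a product of simple algebras, with components $x^{(\nu)}$. The mapping $F$ has the *uniform Cartesian P-property* with modulus $\rho>0$ if

$$\max_\nu\langle(x-x')^{(\nu)},(F(x)-F(x'))^{(\nu)}\rangle\ge\rho\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal J.$$

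**Corollary 5.3** *Let $F$ have this property and be Lipschitz with constant $L$. Let $\phi$ be a continuous NCP-function satisfying the hypothesis of Part (3) or Part (4) of Theorem 5.1. Then the unique solution $x^*$ of (1.1) satisfies*

$$\|x-x^*\|^p\le\frac{\|e\|^{p-1}}{\beta_1}\left(\frac{1+\alpha L}{\alpha\rho}\right)^p\|\mathcal E_\alpha\phi(x,F(x))\|\qquad(x\in\mathcal J).$$

**Proof.** Kong, Tunçel and Xiu (2009, Theorem 6.2 and inequality (6.7)) proved that, for such $F$, there is a unique solution and $\|x-x^*\|\le\rho^{-1}(1+L)\|x-(x-F(x))_+\|$. Apply this to $\alpha F$, which gives the same solution, and use Theorem 5.1. $\square$

Our last application shows why it matters to extend $\phi$ itself and not its square. Let $\phi$ be a $C^1$ NCP-function, let $F$ be $C^1$, and write (1.1) as

$$\Theta(x,y):=(\Phi(x,y),\ y-F(x))=0,\qquad\Phi=\mathcal E_\alpha\phi.$$

If $\phi$ is one-signed, as $\phi_M$ and all squares are, then $\langle e,\Phi\rangle$ has an extremum at each complementary pair by (3.4). The range of $\Phi'$ there is orthogonal to $e$, so $\Theta'$ is singular at every solution. Sign-changing functions can avoid this.

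**Corollary 5.4** *Let $\phi$ be a $C^1$ NCP-function with $\nabla\phi\ne0$ on $\Gamma\setminus\{0\}$, and let $F$ be $C^1$. Let $(x^*,y^*)$ solve (1.1) with $x^*+y^*\in\operatorname{int}K$. Then $\ker\Phi'(x^*,y^*)=\ker R'(x^*,y^*)$. If moreover $F'(x^*)$ is positive definite, then $\Theta'(x^*,y^*)$ is nonsingular.*

**Proof.** Near a point of the positive $a$-axis, we have $m=\alpha b$ and $\phi(a,b)=b\int_0^1\partial_b\phi(a,\tau b)\,d\tau$. On that axis $\partial_b\phi\ne0$, because $\partial_a\phi=0$. The positive $b$-axis is treated in the same way. Hence $\phi/m$ extends to a continuous nowhere vanishing function on $\mathbb R^2\setminus\{0\}$. In particular, $\phi$ is sign-changing.

By Proposition 2.1 and the condition $x^*+y^*\in\operatorname{int}K$, the element $u^*=x^*-\alpha y^*$ has no zero eigenvalue. So $R$ is smooth near $(x^*,y^*)$, and the points $z_{ij}$ stay in a compact subset of $\mathbb R^2\setminus\{0\}$. The proof of Theorem 5.1 gives $\beta_1\|R\|\le\|\Phi\|\le\beta_2\|R\|$ near $(x^*,y^*)$ for some $\beta_1,\beta_2>0$. Both mappings vanish at that point, so their derivatives there have the same kernel.

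Let $(\xi,\eta)\in\ker\Theta'(x^*,y^*)$. Then $\eta=F'(x^*)\xi$ and $\xi=V(\xi-\alpha\eta)$, where $V$ is the derivative of the projection onto $K$ at $u^*$. The projection is firmly nonexpansive, so $\langle Vz,z-Vz\rangle\ge0$ for all $z$. Taking $z=\xi-\alpha\eta$ gives $\langle\xi,F'(x^*)\xi\rangle\le0$. If $F'(x^*)$ is positive definite, then $\xi=\eta=0$. $\square$

## 6 Final Remarks

A single linear operator carries every continuous NCP-function to a C-function on every symmetric cone. It preserves the classes $C^k$, $C^{k,\gamma}$ and $S^{k,\gamma}$, as well as the residual bounds of Theorem 5.1. The vector-valued implicit Lagrangian and the natural residual are two of its values.

Three limitations should be noted. First, the constants obtained in Section 4 depend on $\mathcal J$. Second, for other NCP-functions, such as the Fischer–Burmeister function, we do not claim that $\mathcal E_\alpha\phi$ agrees with the customary Jordan-algebraic formula on pairs without a common frame. Third, the stationary point analysis of Kong, Tunçel and Xiu (2009) relies on the inequality $\langle\nabla_x\psi,\nabla_y\psi\rangle\ge0$ for $\psi=\langle e,\Phi_\alpha\rangle$. We have not determined which other functions $\langle e,\mathcal E_\alpha\phi\rangle$ satisfy it.
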